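# The Optimal Triplet Error of Weighted Hamming Distances and the Price of the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many retrieval systems replace each image by $T$ learned bits and rank the library by a weighted Hamming distance. We determine, up to logarithmic factors, how well any such distance can preserve visual, that is, Euclidean, similarity. Let the data be uniform on the unit sphere of $\mathbb R^d$, and let $L=T/d$ be the number of bits per dimension. Whenever $L\ge2$ and $L\log^2L\le cd$, the smallest possible fraction of misordered triplets lies between $c/(L\log^2L)$ and $C\log^2L/L$. The upper bound improves quadratically on the rate $L^{-1/2}$ of random hyperplanes. It is nearly attained by a simple unweighted code, and it extends to arbitrary libraries with finite-precision features. The lower bound allows arbitrary hash functions and weights. In fact, it holds for every pseudometric of rank at most $T+1$. A nonmetric score of rank $d$ attains error $2^{-\Omega(L)}$ with the same storage, so the triangle inequality alone accounts for an exponential gap between hashing and quantization.

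**Index Terms**—Distance metric learning, learning to hash, weighted Hamming distance, triplet error, lower bounds.

## 1 Introduction

Yang et al. [1] proposed to retrieve images with a distance of the form

$$D(x,y)=\sum_{t=1}^T\alpha_t\big(f_t(x)-f_t(y)\big)^2,\qquad f_t(x)\in\{-1,+1\},\quad\alpha_t\ge0.\tag{1}$$

They train it by boosting to reduce the number of misordered triplets. They ask that it preserve visual resemblance, which they measure by Euclidean distance between features, together with semantic relevance. They also argue that the triangle inequality is a desirable constraint.

Their work raises a question that is independent of the training algorithm: how much visual similarity can a distance of the form (1) preserve, and what does the triangle inequality cost?

### 1.1 Code Length and Triplet Error

Consider random unit vectors in $\mathbb R^d$ and a budget of $T=Ld$ bits. Random hyperplanes [2] estimate an angle with standard deviation of order $T^{-1/2}$, while two typical angles differ by about $d^{-1/2}$. They therefore misorder a fraction of order $L^{-1/2}$ of the triplets. Storing $L$ bits of each coordinate and computing inner products gives error $2^{-\Omega(L)}$. The best learned code could a priori lie anywhere between these rates.

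We show that its error is $1/L$, up to factors of $\log^2L$. The construction gives each point a private color. Points of different colors are compared almost exactly, so the rounding error is concentrated on the few pairs that share a color.

### 1.2 Metric and Nonmetric Similarity

Our lower bound uses only two properties of (1): it has low rank, and it satisfies the triangle inequality. It therefore covers boosted, kernel and deep hash functions alike.

The difficulty is that a small triplet error says little about the values of $D$. They may be an arbitrary monotone function of the true distance, with a different function for each query. They may also be arbitrarily large or small on the exceptional pairs, a freedom that our construction exploits. We prove that low rank forces these functions to be nearly affine, and that the triangle inequality then forces many exceptional pairs.

Section 2 reviews related work. Section 3 presents the bounds, Section 4 gives their consequences for retrieval, and Section 5 concludes. The longer proofs are in the appendices.

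## 2 Related Work

The theory of binary embeddings has mainly studied uniform distortion. Plan and Vershynin [3] and Oymak and Recht [4] analyze random hyperplanes. Yi, Caramanis and Price [5], following Alon [6], prove that some $N$-point sets need $\Omega(\delta^{-2}\log N/\log(1/\delta))$ bits for additive distortion $\delta$, even with a data-dependent code and a monotone link function. This is the closest earlier lower bound. It concerns unweighted codes on a worst-case set and requires every pair to be accurate. Our upper bound shows that its quadratic dependence on accuracy does not carry over to triplet error.

Neyshabur et al. [7] construct point sets on which exact symmetric codes are exponentially longer than asymmetric ones. Product quantization [8] and noise shaping [9] gain accuracy by abandoning the Hamming distance; the survey [10] compares hashing and quantization empirically. Lower bounds on the Euclidean dimension needed to satisfy triplets appear in [11], [12]. Here the data already have low dimension, and the obstruction is different. To our knowledge, the optimal triplet error of (1) has not been determined before.

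Our unweighted code is a randomly shifted lattice rule [13]. Multiplying bit streams of length $L$ with error about $1/L$ is known when the two operands are assigned different encodings [14]. We need one encoding for all points.

The lower bound borrows volumetric spanners and their exchange proof [15], [16], the untouched-submatrix idea from matrix rigidity [17], sample compression [18], the Gaussian shift proof of the dual Sudakov inequality [19], Sinkhorn's alternating scaling [20], Huber's joint estimation of regression and scale [21], and the volume argument of Danzer and Grünbaum [22].

## 3 The Optimal Triplet Error

### 3.1 Preliminaries

Let $d\ge3$. We write $\mu$ for the uniform probability measure on $S^{d-1}$, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\Phi$ for the standard normal distribution function. Logarithms are natural, functions are measurable, and $c,C$ denote positive absolute constants that may change from line to line. For independent $x,y,z\sim\mu$, define

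$$\operatorname{err}(D)=\Pr\big[\,|x-y|<|x-z|\ \text{ and }\ D(x,y)\ge D(x,z)\,\big].$$

This is the population form of the triplet objective of [1], with visual similarity as the target.

The *rank* of a kernel $R(x,y)$ is the dimension of the span of its rows $R(x,\cdot)$. The distance (1) is a pseudometric. Its rank is at most $T+1$, because

$$\big(f(x)-f(y)\big)^2=2-2f(x)f(y).\tag{2}$$

We write $\bar R$ for $R$ clipped to $[-1,1]$, so that $\bar R^2=\min(R^2,1)$.

### 3.2 Main Result

**Theorem 3.1.** *Let $L\ge2$ be an integer.*

*(a) Some distance of the form (1) with $T\le Ld$ has $\operatorname{err}(D)\le C\log^2L/L$. With all weights equal, one can achieve $C\log^3L/L$.*

*(b) If $L\log^2L\le cd$, then every pseudometric $D$ on $S^{d-1}$ of rank at most $Ld+1$ satisfies*

$$\operatorname{err}(D)\ge\frac{c}{L\log^2L}.$$

*In particular, this holds for every distance of the form (1) with $T\le Ld$.*

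### 3.3 Construction of the Distance Function

The following lemma shows that a metric can imitate a nonmetric score on all pairs of different colors.

**Lemma 3.2.** *Let $S(x,y)=\sum_{j=1}^m\beta_j\big(g_j(x)g_j'(y)+g_j'(x)g_j(y)\big)$, where the $\beta_j$ are real and the $g_j,g_j'$ take values $\pm1$. Let $q$ be a power of two, and let $\chi$ color the points with colors $1,\dots,q-1$. There is a distance (1) with $T\le3mq$ such that $D-S$ is constant on the pairs with $\chi(x)\ne\chi(y)$.*

The weighted code of Theorem 3.1(a) applies this lemma to a quantized inner product. The unweighted code is given in Fig. 1. Both are analyzed in Appendix A, which also proves the lemma and removes the randomness.

> - Fix a prime $p\in[L/2,L]$ and set $W=2\sqrt{\log p}$.
> - Round each $\sqrt d\,x_i$ to the nearest number $W(2n_i/p-1)$ with $n_i\in\{0,\dots,p\}$.
> - For this point alone, draw a multiplier $a\in\mathbb Z_p\setminus\{0\}$ and shifts $e_1,\dots,e_d\in\mathbb Z_p$, independently and uniformly.
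> - For $i\le d$ and $t\in\mathbb Z_p$, set bit $(i,t)$ to $+1$ exactly when $(at+e_i)\bmod p<n_i$.

Fig. 1. An unweighted code with triplet error $O(\log^3L/L)$.

### 3.4 Lower Bound

From now on, except in Section 4 and Appendix A, we take $x\sim\mu$ and $y\sim\gamma$, and put

$$K(x,y)=-D(x,y/|y|),\qquad s=\langle x,y\rangle,\qquad U=\Phi(s).$$

We prove that even the mean *squared* displacement in the retrieval list must be large.

**Theorem 3.3.** *Let $2\le L\le cd$, and let $D$ be a pseudometric on $S^{d-1}$ of rank at most $Ld+1$. For any nondecreasing functions $\psi_x$,*

$$\Delta:=\mathbb E\big(\psi_x(K(x,y))-U\big)^2\ge\frac c{L\log^2L}.$$

*Proof of Theorem 3.1(b).* With $z\sim\mu$, take $\psi_x(k)=\Pr_z[K(x,z)<k]$ and $U_0=\Pr_z[\langle x,z\rangle<\langle x,y/|y|\rangle]$. A point $z$ counted by exactly one of $\psi_x(K(x,y))$ and $U_0$ gives a misordered triplet. Hence $\mathbb E(\psi_x(K)-U_0)^2\le\mathbb E|\psi_x(K)-U_0|\le2\operatorname{err}(D)$.

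The distribution function of $\sqrt d\,z_1$ is uniformly within $C/d$ of $\Phi$ [23]. Also, $\mathbb E(\sqrt d\,s/|y|-s)^2=\mathbb E(\sqrt d-|y|)^2/d\le2/d$. Thus $\mathbb E(U_0-U)^2\le C/d$, and $\Delta\le4\operatorname{err}(D)+C/d$. Theorem 3.3 now gives the claim. ∎

To prove Theorem 3.3, fix a small absolute constant $c_0$, assume $2\le L\le c_0d$, and set

$$r=3Ld,\qquad u=\frac{c_0}{L\log^2L},\qquad\delta=10^{-4},\qquad w=U^2(1-U)^2.$$

The constants $C$ below do not depend on $c_0$. The symbol $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in all other parameters. Since $d\ge2/c_0$ and $1/u\le d\log^2d$, we have

$$ur\ge1,\qquad ur\log^2(1/u)=o(d),\qquad d^{-2}=o(u),\qquad r=o(d^2).\tag{3}$$

The proof rests on four lemmas. The first finds a large rectangle on which a mostly small low-rank kernel is controlled. It assumes no bound on the exceptional entries.

**Lemma 3.4.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $R$ have rank at most $r$, let $1/r\le v\le1/C_\eta$, and suppose that $\mathbb E_x\bar R^2\le v$ for every $y$. If $\mu(X)\ge\eta$, there are sets $A\subseteq X$ and $B$ such that:*

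1. *$\mu(A)\ge\exp(-C_\eta vr\log(1/v))$ and $\gamma(B)\ge1-C_\eta v$;*
2. *on $A\times B$, $R=\langle\mathbf p(x),\mathbf q(y)\rangle$ with $|\mathbf p|^2\le C_\eta vr$ and $|\mathbf q|\le1$;*
3. *$\mathbb E_y[R^21_B]\le C_\eta v$ for every $x\in A$.*

Errors among the nearest or farthest points of a query cost few triplets. The second lemma shows that a low-rank kernel cannot hide its errors there.

**Lemma 3.5.** *Let $R$ have rank at most $r$, with $\mathbb E_y[w\bar R^2]\le u$ for every $x$. There are sets $X_0,\Omega$ with $\mu(X_0),\gamma(\Omega)\ge1-\delta$ such that $\mathbb E_x[1_{X_0}\bar R^2]\le Cu$ for every $y\in\Omega$.*

For such a kernel, apply Lemma 3.4 to $R1_{X_0\times\Omega}$ and intersect $B$ with $\Omega$. Every $X\subseteq X_0$ with $\mu(X)\ge1/5$ then yields $A\subseteq X$ and $B$ with

$$\begin{gathered}\log\frac1{\mu(A)}=o\Big(\frac d{\log(1/u)}\Big),\qquad\gamma(B)\ge1-2\delta,\\ R^2\le Cur\ \text{ on }A\times B,\qquad\mathbb E_y[R^21_B]\le Cu\ \text{ on }A.\end{gathered}\tag{4}$$

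The third lemma turns ordinal accuracy into numerical accuracy.

**Lemma 3.6.** *If $\Delta\le c_0u$, there are a set $X_1$ with $\mu(X_1)\ge1/2$ and numbers $a_x$ and $b_x\ne0$ such that $R=(K-a_x-b_xs)/b_x$ satisfies $\mathbb E_y[w\bar R^2]\le u$ for every $x\in X_1$.*

The fourth shows that a metric of low approximate rank has few well-separated points.

**Lemma 3.7.** *Let $D$ be a pseudometric on a finite set $E$. Suppose that $|D(x,z)-\langle\mathbf p(x),\mathbf q(z)\rangle|\le\beta_x$ for all $x,z\in E$, with $\mathbf p(x),\mathbf q(z)\in\mathbb R^n$. If $D(x,x')>3(\beta_x+\beta_{x'})$ for all distinct $x,x'\in E$, then $|E|\le3^n$.*

Taking $\beta_x=0$ shows that a pseudometric of finite rank has finitely many distinct rows and columns. In particular, it is bounded.

Lemmas 3.4, 3.5 and 3.6 are proved in Appendices B, C and D. Appendix E proves Lemma 3.7 and Theorem 3.3.

## 4 Applications

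### 4.1 Visual and Semantic Similarity on an Arbitrary Library

For finite-precision features, the upper bound needs no assumption on the distribution and no margin.

**Corollary 4.1.** *Let a finite library have features $\varphi(x)\in\{0,\dots,2^b-1\}^d$. Let $D_0$ be any distance (1) with $T_0$ bits, for example a semantic distance with any trade-off weight. For every distribution on triplets of distinct images and every $\varepsilon\in(0,1)$, some distance (1) with $T_0+O(db^2/\varepsilon)$ bits orders all but an $\varepsilon$ fraction of the triplets exactly as $D_0(x,y)+|\varphi(x)-\varphi(y)|^2$ does.*

*Proof.* Expand the features in $\pm1$ digits. Products of digits and the constant $1$ are binary functions, so $|\varphi(x)-\varphi(y)|^2$ has the form in Lemma 3.2 with $m=O(db^2)$. Color the images independently and uniformly, apply the lemma, and add $D_0$. A triplet is affected only if the query shares a color with a candidate. This has probability at most $2/(q-1)$, so some coloring with $q=O(1/\varepsilon)$ succeeds. ∎

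### 4.2 Comparison with Quantization

Table 1 restates our bounds as code lengths. Its last row follows from (5) and (6) in Appendix A. That score has rank $d$, so neither storage nor rank explains the gap above it. The remaining hypothesis of Theorem 3.1(b), that $D$ is a pseudometric, does.

TABLE 1. Bits per dimension for triplet error $\varepsilon$, where $1/d\le\varepsilon\le c$

| Distance or score | Bits per dimension |
|---|---|
| Random hyperplanes | $\Theta(\varepsilon^{-2})$ |
| Unweighted code of Fig. 1 | $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ |
| Weighted code of Theorem 3.1(a) | $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ |
| Every weighted Hamming distance | $\Omega(\varepsilon^{-1}/\log^2(1/\varepsilon))$ |
| Quantized inner product (nonmetric) | $O(\log(1/\varepsilon))$ |

### 4.3 Very Long Codes

Theorem 3.1(b) needs some upper limit on $L$. Fix $d$, and in the weighted code let the colors be $q-1$ cells of diameter $O_d(q^{-1/(d-1)})$. Use $3\log_2q$ digits per coordinate, and append a very heavy indicator bit for each cell. Points in the query's cell then precede all others. Apart from the quantization error $O(q^{-2})$, a triplet is misordered only if both candidates lie within one cell diameter of the query. The error is therefore $O_d(q^{-2})=O_d(T^{-2}\log^4T)$.

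## 5 Conclusion and Discussions

On spherical data, the best $T$-bit weighted Hamming distance has triplet error $d/T$, up to factors of $\log^2(T/d)$, for all lengths from $2d$ to order $d^2/\log^2d$. Nonlinear hash functions thus improve quadratically on random hyperplanes. Learned weights, or any other metric of the same rank, can add only logarithmic gains.

The exact power of the logarithm and the optimal rate for longer codes remain open. Triplet error also treats all parts of the list alike. Our codes may rank points of the query's own color too highly, and we claim no improvement for the first few retrieved items.

## Appendix A: Proofs of Lemma 3.2 and Theorem 3.1(a)

*Proof of Lemma 3.2.* We may replace $g_j'$ by $-g_j'$. By (2), it therefore suffices to write $g(x)g'(y)+g'(x)g(y)$, for different colors, as a nonnegative combination of at most $3q$ products $f(x)f(y)$.

Let $H$ be a Hadamard matrix indexed by $0,\dots,q-1$ whose row $0$ and column $0$ consist of ones. The functions

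$$f_t(x)=\frac{g(x)+g'(x)}2+H_{\chi(x),t}\,\frac{g(x)-g'(x)}2$$

are binary. If $\chi(x)\ne\chi(y)$, orthogonality of the rows gives

$$\frac4q\sum_{t=0}^{q-1}f_t(x)f_t(y)=(g+g')(x)\,(g+g')(y),$$

$$\sum_{t=1}^{q-1}\big(H_{\chi(x),t}\,g(x)\big)\big(H_{\chi(y),t}\,g(y)\big)=-g(x)g(y).$$

Add these two identities and the second one with $g'$ in place of $g$. ∎

*Proof of Theorem 3.1(a).* We may assume that $L$ is large. We first allow each point an independent random label: a color, or a multiplier and shifts.

Put $s_0(x,y)=\sqrt d\langle x,y\rangle$ for $x,y\sim\mu$. Let $\hat s$ be a decreasing affine function of $D$, and let $e=|\hat s-s_0|$. A misordered triplet satisfies

$$0<s_0(x,y)-s_0(x,z)\le2\max\big(e(x,y),e(x,z)\big).$$

Given $x$, the variable $s_0(x,z)$ has density at most $1$ and is independent of $(s_0(x,y),e(x,y))$. The same holds with $y$ and $z$ exchanged. Hence

$$\operatorname{err}(D)\le4\,\mathbb E\min(e,1).\tag{5}$$

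For any integer $p\ge2$, let $Q_i(x)=W(2n_i/p-1)$ be the rounded value in Fig. 1. The bound $\Pr[\sqrt d\,|x_i|>t]\le2e^{-t^2/2}$ gives $\mathbb E(Q_i(x)-\sqrt d\,x_i)^2\le CW^2/p^2$. By sign symmetry, the variables $Q_i(x)Q_i(y)-d\,x_iy_i$ are orthogonal. Therefore $\tilde s=d^{-1/2}\sum_iQ_i(x)Q_i(y)$ satisfies

$$\mathbb E|\tilde s-s_0|\le CW/p.\tag{6}$$

*Weighted code.* Take $b$ even, $p=2^b-1$ and $q=2^{b/2}$. Each $Q_i$ is a linear combination of $b$ binary functions. Apply Lemma 3.2 to $-\tilde s$ with uniform colors. This uses at most $3db^2q$ bits, and (5) and (6) give error $O(1/q)$. The largest admissible $b$ gives $O(\log^2L/L)$.

*Unweighted code.* Let $J_i,J_i'\subseteq\mathbb Z_p$ be the positions of the positive bits in block $i$ of two points with multipliers $a,a'$. Let $\|h\|$ be the distance from $h$ to the nearest multiple of $p$. Parseval's identity gives

$$|J_i\cap J_i'|=\frac{n_in_i'}p+\frac1p\sum_{h\ne0}\widehat{1_{J_i}}(h)\,\widehat{1_{J_i'}}(-h),\qquad\big|\widehat{1_{J_i}}(h)\big|\le\frac p{2\|h/a\|}.$$

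Condition on the points and multipliers. The shifts make these sums over $h$ independent and centered. Each, with its factor $1/p$, is bounded in absolute value by

$$V=\sum_{h\ne0}\frac p{4\|h/a\|\,\|h/a'\|},\qquad\text{where}\quad\mathbb E_{a,a'}V=O(\log^2p).$$

The Hamming distance $\sum_i(n_i+n_i'-2|J_i\cap J_i'|)$ thus has conditional mean $pd/2-p\sqrt d\,\tilde s/(2W^2)$ and conditional standard deviation at most $2\sqrt d\,V$. An affine rescaling gives $\mathbb E|\hat s-\tilde s|\le4W^2\,\mathbb EV/p$. By (5) and (6), the error is $O(\log^3L/L)$.

*Removing the randomness.* Partition the sphere into $L$ cells of equal measure and draw one label per cell. Three points lie in distinct cells except with probability at most $3/L$. The expected error rises by at most this amount, so some fixed assignment of labels attains the stated bounds. ∎

## Appendix B: Proof of Lemma 3.4

Part (a) of the next lemma is a volumetric spanner [15], [16]. Part (b) repairs a spanner after $k$ of its elements are lost. Repetitions are allowed in both.

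**Lemma B.1.** *(a) A nonempty compact set $G$ in an $r$-dimensional space contains $g_1,\dots,g_{2r}$ such that each $g\in G$ equals $\sum_ic_ig_i$ with $\sum_ic_i^2\le1$.*

*(b) Let $G$ be a nonempty finite subset of the Euclidean unit ball. Let $P$ be a positive definite diagonal matrix with at most $k$ diagonal entries different from $1$, where $k\ge1$. There are $g_1,\dots,g_{4k}\in G$ such that $M=P+\sum_jg_jg_j^\top$ satisfies $g^\top M^{-1}g\le3$ on $G$.*

*Proof.* In (a), work in the span of $G$ and take $P=0$. In both cases choose the $g_j$ to maximize $\det M$. Write $\ell=g^\top M^{-1}g$ and $\ell_j=g_j^\top M^{-1}g_j$. Replacing $g_j$ by $g$ multiplies the determinant by $(1+\ell)(1-\ell_j)+(g^\top M^{-1}g_j)^2$. Hence $(1+\ell)(1-\ell_j)\le1$ for every $j$.

In (a), $\sum_j\ell_j\le r$, so some $\ell_j\le1/2$, and $\ell\le1$. Take $c_i=g_i^\top M^{-1}g$.

In (b), $\sum_j\ell_j=\operatorname{tr}\Gamma(I+\Gamma)^{-1}$, where $\Gamma_{ij}=g_i^\top P^{-1}g_j$. The matrix $\Gamma$ is the sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $4k$. Interlacing and concavity of $\lambda/(1+\lambda)$ give $\sum_j\ell_j\le k+2k$. So some $\ell_j\le3/4$, and $\ell\le3$. ∎

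*Step 1: coordinates.* Write $R=\langle\mathbf a(x),F(y)\rangle$ in $\mathbb R^r$. Set $F=0$ on a set of measure at most $v$ so that $F$ becomes bounded. We remove this set from $B$ at the end. Lemma B.1(a), applied to the closure of the range of $F$, gives

$$R=\langle\rho(x),\mathbf c(y)\rangle,\qquad\rho(x)\in\mathbb R^{2r},\qquad|\mathbf c(y)|\le1,\qquad\mathbb E_x\bar\rho_i^{\,2}\le v.$$

Let $k=\lceil20vr/\eta\rceil$. Choose $\epsilon>0$ so that $\epsilon|\rho(x)|^2\le1$ outside a set of measure $\eta/10$.

*Step 2: a small family of column sets.* Draw $y_1,\dots,y_n\sim\gamma$ independently, with $n=\lceil k/v^3\rceil$. Consider a set $Z\subseteq\{1,\dots,2r\}$ with $|Z|\le k$ and a multiset $S$ of $4k$ sample indices. Let $P_Z$ be diagonal, with entries $\epsilon$ on $Z$ and $1$ elsewhere. Define

$$M=P_Z+\sum_{j\in S}\mathbf c(y_j)\mathbf c(y_j)^\top,\qquad B_{Z,S}=\{y:\mathbf c(y)^\top M^{-1}\mathbf c(y)\le3\}.$$

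There are at most $\exp(Ck\log(1/v))$ pairs $(Z,S)$. At least $n/2$ sample indices lie outside $S$, and those points are independent of $B_{Z,S}$. By Hoeffding's inequality,

$$\gamma(B_{Z,S}^c)\le\frac2n\,\#\{j:y_j\notin B_{Z,S}\}+v\tag{7}$$

fails with probability at most $e^{-k/v}$. Since $v$ is small, we can fix a sample for which (7) holds for all pairs.

*Step 3: factorization.* By Markov's inequality, a subset of $X$ of measure at least $\eta/2$ satisfies $\epsilon|\rho|^2\le1$ and

$$\sum_i\bar\rho_i^{\,2}\le k,\qquad\#\{j:|R(x,y_j)|>1\}\le\frac{10vn}\eta,\qquad\mathbb E_y\bar R^2\le\frac{10v}\eta.\tag{8}$$

For such $x$, let $Z=\{i:|\rho_i|>1\}$. Obtain $S$ by applying Lemma B.1(b) to $P_Z$ and $\{\mathbf c(y_j):|R(x,y_j)|\le1\}$. Then $\gamma(B_{Z,S}^c)\le21v/\eta$ by (7), and $\rho^\top M\rho\le1+k+4k\le6k$.

A set $A_0$ of these $x$, of measure at least $(\eta/2)\exp(-Ck\log(1/v))$, shares one pair $(Z,S)$. Put $B_0=B_{Z,S}$, $\mathbf p=\sqrt3M^{1/2}\rho$ and $\mathbf q=M^{-1/2}\mathbf c/\sqrt3$. Property 2 holds on $A_0\times B_0$, with $|\mathbf p|^2\le18k$.

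*Step 4: second moment.* Consider the symmetric set

$$\mathcal K=\big\{g:\ \mathbb E_y\big[1_{B_0}\,(|\langle g,\mathbf q(y)\rangle|-1)_+^2\big]\le v\big\}.$$

Let $\xi\sim N(0,\tau^2I)$ with $\tau^{-2}=4\log(1/v)$. For $|\mathbf q|\le1$, we have $\mathbb E_\xi(|\langle\xi,\mathbf q\rangle|-1)_+^2\le e^{-1/(2\tau^2)}=v^2$. So $\Pr[\xi\in\mathcal K]\ge1/2$. Shifting the Gaussian density and using the symmetry of $\mathcal K$ gives, for $x\in A_0$,

$$\Pr[\xi-\mathbf p(x)\in\mathcal K]\ge\tfrac12e^{-|\mathbf p(x)|^2/(2\tau^2)}\ge\tfrac12v^{36k}.$$

Fix $\xi$ for which $A=\{x\in A_0:\xi-\mathbf p(x)\in\mathcal K\}$ has measure at least $\frac12v^{36k}\mu(A_0)$. Let $B=\{y\in B_0:|\langle\xi,\mathbf q(y)\rangle|\le3\}$.

For $x\in A$, put $e=|R-\langle\xi,\mathbf q\rangle|$, so that $\mathbb E_y[1_{B_0}(e-1)_+^2]\le v$. On $B_0\setminus B$, either $|R|>1$ or $e>2$. By (8), $\gamma(B_0\setminus B)\le11v/\eta$, which gives property 1. On $B$, we have $R^2\le64\bar R^2+4(e-1)_+^2$, which gives property 3. ∎

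## Appendix C: Proof of Lemma 3.5

We first show, by exponential tilting, that a large subset of the sphere carries a subgaussian measure with a small center.

**Lemma C.1.** *If $\mu(A)\ge e^{-\kappa d}$, there are a probability measure $\nu$ on $A$ and a vector $m$ with $|m|^2\le8\kappa$ such that $\mathbb E_\nu e^{\langle h,x-m\rangle}\le e^{|h|^2/d}$ for all $h$.*

*Proof.* The function $\Lambda(\theta)=\log\mathbb E[e^{\langle\theta,x\rangle}\mid x\in A]$ is at most $\kappa d+|\theta|^2/(2d)$. Hence $\Lambda(\theta)-|\theta|^2/d$ has a maximizer $\theta$, and comparison with $0$ gives $|\theta|^2\le2\kappa d^2$. Let $d\nu\propto e^{\langle\theta,x\rangle}1_A\,d\mu$ and $m=2\theta/d$. Maximality gives $\Lambda(\theta+h)-\Lambda(\theta)\le\langle m,h\rangle+|h|^2/d$, which is the claim. ∎

Suppose that $A$ comes from Lemma 3.4 with $u\le v=O(u)$. By (3) and the subgaussian bound, independent $x,x'\sim\nu$ satisfy

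$$|m|^2\log(1/u)=o(1),\qquad\mathbb E\langle x-m,x'-m\rangle^{2j}=O_j(d^{-j}).\tag{9}$$

We also use the orthonormal Hermite polynomials $H_j$. For unit vectors, $\mathbb E_y[H_i(\langle x,y\rangle)H_j(\langle x',y\rangle)]$ equals $\langle x,x'\rangle^j$ if $i=j$, and $0$ otherwise [24].

*Step 1: balancing.* Let $t$ be a large absolute constant, chosen below. Let $w_t$ be the value of $w$ at $s=t$, and put $v=3u/(\delta w_t)$. We find weights $\omega(x),\omega'(y)\in[0,1]$ such that $N=\omega(x)\omega'(y)R$ satisfies

$$\begin{aligned}\mathbb E_y\bar N^2&\le v,\quad\text{with equality if }\omega(x)<1,\\ \mathbb E_x\bar N^2&\le v,\quad\text{with equality if }\omega'(y)<1.\end{aligned}\tag{10}$$

Start from $\omega'\equiv1$. Alternately reset $\omega$ and $\omega'$ to the largest values in $[0,1]$ allowed by the first and the second inequality. The row weights increase and the column weights decrease. Their limits satisfy (10) by dominated convergence. The rank of $N$ is at most $r$.

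*Step 2: the tails.* Let $X$ be the set of $x$ with $\mathbb E_y[\bar N^21_{|s|>t}]>\delta v/3$. We claim that $\mu(X)<\delta/3$.

Otherwise, apply Lemma 3.4 to $N$ and $X$ with $\eta=\delta/3$, and then apply Lemma C.1. The constant $C_\eta$ does not depend on $t$. In this step, expectations are over $\nu\times\gamma$. The kernel

$$G=1_{B^c}+N^21_B=\big\langle(1,\mathbf p\otimes\mathbf p),\ (1_{B^c},1_B\,\mathbf q\otimes\mathbf q)\big\rangle$$

satisfies $G\ge\bar N^2$ and $\mathbb EG\le2C_\eta v$. By (3), its two factors have norms at most $d$ and $1$.

Put $\hat x=(x-m)/|x-m|$ and $s'=\langle\hat x,y\rangle$, noting that $1/2\le|x-m|\le2$. Let $\mathcal H:L^2(\gamma)\to L^2(\nu)$ have kernel $H_{12}(s')$. Then $\mathcal H\mathcal H^*$ has kernel $\langle\hat x,\hat x'\rangle^{12}$. Bounding its norm by its Hilbert–Schmidt norm and using (9), we get

$$\|\mathcal H\|\le\big(\mathbb E\langle\hat x,\hat x'\rangle^{24}\big)^{1/4}\le Cd^{-3}.$$

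Applying this to each coordinate of the factorization of $G$ gives $|\mathbb E[G\,H_{12}(s')]|\le Cd^{-2}=o(u)$. Since $z^{12}\le CH_{12}(z)+C'$ for all real $z$, it follows that $\mathbb E[G\,s'^{12}]\le Cv$, with $C$ independent of $t$.

By (9), $\Pr[|\langle m,y\rangle|>1]\le u^2$. Outside this event, $|s|>t$ implies $|s'|>(t-1)/2$. Hence

$$\mathbb E[\bar N^21_{|s|>t}]\le u^2+Cv\,(t-1)^{-12}<\delta v/3$$

if $t$ is large and then $c_0$ is small. This is impossible, because $\nu$ is carried by $X$.

*Step 3: conclusion.* Under $\mu\times\gamma$, the hypothesis, Step 2 and (10) give $\mathbb E\bar N^2\le u/w_t+2\delta v/3=\delta v$. By the equality cases in (10), the sets $X_0=\{\omega=1\}$ and $\Omega=\{\omega'=1\}$ have measure at least $1-\delta$. On $X_0\times\Omega$ we have $N=R$, so (10) completes the proof. ∎

## Appendix D: Proof of Lemma 3.6

Let $\Delta_x=\mathbb E_y(\psi_x(K)-U)^2$. We consider only the rows with $\Delta_x\le4c_0u$, which have measure at least $3/4$. Call such a row *linear* if it satisfies the conclusion of the lemma. It suffices to show that the nonlinear rows have measure less than $1/4$.

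*Step 1: robust regression.* Let $\mathcal L(z)=z^2/2$ for $|z|\le1$ and $\mathcal L(z)=|z|-1/2$ otherwise. For fixed $x$, minimize

$$\sigma\,\mathbb E_y\Big[w\,\mathcal L\Big(\frac{K-a-bs}\sigma\Big)\Big]+\frac{u\sigma}2$$

over $a,b\in\mathbb R$ and $\sigma\ge0$, with value $\mathbb E_y[w|K-a-bs|]$ at $\sigma=0$. This function is convex, continuous and coercive. Take its minimizer of least norm.

If $\sigma=0$, the right derivative in $\sigma$ gives $\mathbb E_y[w1_{K\ne a+bs}]\le u$. Then $b\ne0$, since otherwise $\psi_x(K)$ would be constant with probability $1-o(1)$, contradicting $\Delta_x=o(1)$. So the row is linear.

If $\sigma>0$, put $R=(K-a-bs)/\sigma$. The first-order conditions are

$$\mathbb E_y[w\bar R]=\mathbb E_y[w\bar Rs]=0,\qquad\mathbb E_y[w\bar R^2]=u.\tag{11}$$

If $\sigma\le|b|$, the row is again linear. Thus every nonlinear row satisfies (11) with $\sigma>|b|$.

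*Step 2: the residual is nearly a function of $s$.* For a nonlinear row, we construct a function $\zeta_x$ of $s$, with values in $[-1,1]$, such that

$$\mathbb E_y[w(\bar R-\zeta_x)^2]=o(u).\tag{12}$$

Use the variable $\ell=\log(U/(1-U))$. Then $dU/d\ell=\sqrt w$, and $0<ds/d\ell\le2$ by the Gaussian tail bound. Under the measure $d\pi=w\,d\gamma$, the variable $\ell$ has density $\varrho=U^3(1-U)^3$, and $|\varrho'|\le3\varrho$.

Let $\phi(z)=\sup\{k:\psi_x(k)<z\}$, with infinite values allowed. Let $\zeta(\ell)$ be $(\phi(U)-a-bs)/\sigma$ clipped to $[-1,1]$. Since $|b|<\sigma$, the function $\zeta(\ell)+2\ell$ is nondecreasing.

Suppose that $0<h\le1$ and $|\psi_x(K)-U|<h\sqrt w/3$. Since $\sqrt w$ changes by a factor of at most $e$ on a unit interval, $U(\ell-h)<\psi_x(K)<U(\ell+h)$. Hence $\phi(U(\ell-h))\le K\le\phi(U(\ell+h))$, and

$$\zeta(\ell-h)-2h\le\bar R\le\zeta(\ell+h)+2h.\tag{13}$$

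For $\lambda\in(0,1]$, let $g=\operatorname{sign}(\zeta)(|\zeta|-\lambda)_+$. The function $g(\ell)+2\ell$ is nondecreasing, and $g'=0$ almost everywhere on $\{g=0\}$. So the negative part of the measure $dg$ is at most $2\cdot1_{|\zeta|>\lambda}\,d\ell$. Integration by parts gives

$$\int\varrho\,|dg|=-\int\varrho'g\,d\ell+2\int\varrho\,(dg)^-\le7\,\pi(|\zeta|>\lambda).\tag{14}$$

Take $h=\vartheta\lambda$ with $\vartheta=c_0^{1/3}\le1/2$. If (13) holds and $|\bar R-\zeta|>4\lambda$, then $|dg|([\ell-h,\ell+h])>\lambda$. By Markov's inequality and Fubini's theorem, the latter event has $\pi$-measure at most $2e^3\vartheta\int\varrho\,|dg|$. With (14), this gives

$$\pi\big(|\bar R-\zeta|>4\lambda\big)\le\pi\big(3|\psi_x(K)-U|\ge\vartheta\lambda\sqrt w\big)+C\vartheta\,\pi\big(|\zeta|>\lambda\big).$$

Integrating against $\lambda\,d\lambda$ yields

$$\mathbb E_y[w(\bar R-\zeta)^2]\le C\Delta_x/\vartheta^2+C\vartheta\,\mathbb E_y[w\zeta^2].$$

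Since $\Delta_x\le4\vartheta^3u$ and $\mathbb E_y[w\zeta^2]\le2u+2\,\mathbb E_y[w(\bar R-\zeta)^2]$, we obtain (12).

*Step 3: a large correlation.* Suppose that the nonlinear rows have measure at least $1/4$. Set $R=0$ on all other rows. Then $R$ has rank at most $Ld+d+2\le r$, and Lemma 3.5 applies. We obtain a set $A$ of nonlinear rows and a set $B$ satisfying (4). Take $\nu$ and $m$ from Lemma C.1, and define

$$I=\mathbb E_{\nu\times\gamma}\big[R1_B\cdot w\bar R\big].$$

The function $g_x=w\zeta_x^2$ depends only on $\langle x,y\rangle$, takes values in $[0,1]$, and has mean at most $2u$. Put $\rho=|\langle x,x'\rangle|$. Gaussian hypercontractivity [24] gives

$$\mathbb E_y[g_xg_{x'}]\le\|g_x\|_{1+\rho}\,\|g_{x'}\|_{1+\rho}\le4u^{2-2\rho}.$$

Two applications of the bound in Lemma C.1 give $\mathbb E_{\nu\times\nu}e^{\lambda\rho}\le2\exp(\lambda|m|^2+2\lambda^2/d)$. For $\lambda=2\log(1/u)$, this is at most $4$ by (3) and (9). Hence $\|\mathbb E_\nu g_x\|_2\le4u$, and $\mathbb E[g_x1_{B^c}]\le4u\sqrt{2\delta}$. Using $R\bar R\ge\bar R^2$, (11) and (12), we conclude that

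$$I\ge u-8u\sqrt{2\delta}-o(u)\ge u/2.\tag{15}$$

*Step 4: low rank makes the correlation small.* Let $\tau_x=\mathbb E_y[w\bar R\mid s]$. By (11) and (12), $\|\tau_x\|_2^2\le u$ and $\|w\bar R-\tau_x\|_2^2=o(u)$. Moreover, $\tau_x$ has no Hermite component of degree $0$ or $1$.

Embed $L^2(\gamma)$ isometrically in $\bigoplus_j(\mathbb R^d)^{\otimes j}$ by sending $H_j(\langle x,\cdot\rangle)$ to $x^{\otimes j}$. Then $\tau_x=x\otimes x\otimes\xi_x$ for some $\xi_x$ with $\|\xi_x\|^2\le u$. The vector $\tau_x'=(x-m)\otimes(x-m)\otimes\xi_x$ is within $3|m|\sqrt u=o(\sqrt u)$ of $\tau_x$.

Let $P$ be the orthogonal projection onto the span of the functions $R(x,\cdot)1_B$, which has dimension at most $r$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product, (9) and (3) give

$$\mathbb E_\nu\|P\tau_x'\|^2\le\sqrt r\,\big(\mathbb E\langle\tau_x',\tau_{x'}'\rangle^2\big)^{1/2}\le Cu\sqrt r/d=o(u).$$

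Thus $\mathbb E_\nu\|P(w\bar R)\|^2=o(u)$. By (4), $\|R1_B\|_2^2\le Cu$ on $A$, so $I=o(u)$. This contradicts (15). ∎

## Appendix E: Proofs of Lemma 3.7 and Theorem 3.3

*Proof of Lemma 3.7.* Let $\mathcal K$ be the convex hull of $\mathbf q(E)$. For distinct $x,x'$, put $h=D(x,x')$, $e=\beta_x+\beta_{x'}$ and $\lambda=\langle\mathbf p(x)-\mathbf p(x'),\cdot\rangle$. The triangle inequality gives $|\lambda|\le h+e$ on $\mathcal K$. Also, $\lambda(\mathbf q(x))\le e-h$ and $\lambda(\mathbf q(x'))\ge h-e$.

Therefore $\lambda\le e-h/3<0$ on $\frac23\mathbf q(x)+\frac13\mathcal K$, while $\lambda>0$ on $\frac23\mathbf q(x')+\frac13\mathcal K$. These $|E|$ copies of $\frac13\mathcal K$ are disjoint subsets of $\mathcal K$. Comparing volumes in the affine hull of $\mathcal K$ gives $|E|\le3^n$. ∎

*Proof of Theorem 3.3.* Suppose that $\Delta\le c_0u$. Take $X_1$ and $R$ from Lemma 3.6, with $R=0$ outside $X_1$. Take $X_0$ and $\Omega$ from Lemma 3.5.

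*Step 1: low approximate rank on a large set.* Apply Lemma B.1(a) to the finitely many columns $K(\cdot,y)$ with $y\in\Omega$. It gives $y_1,\dots,y_{2r}\in\Omega$ such that

$$K(x,z)=\sum_ic_i(z)K(x,y_i),\qquad\sum_ic_i(z)^2\le1,\tag{16}$$

for all $x$ and all unit vectors $z$ whose ray meets $\Omega$. This covers a set of $z$ of measure at least $1-\delta$.

Let $X$ consist of the points of this set that lie in $X_0\cap X_1$ and satisfy $\sum_i\bar R(x,y_i)^2\le k$. By Markov's inequality, $\mu(X)\ge1/3$ for a suitable integer $k=\Theta(ur)$. Take $A\subseteq X$ and $B$ as in (4).

The set $Z=\{i:|R(x,y_i)|>1\}$ has at most $k$ elements, so it takes at most $\exp(Ck\log(1/u))$ values. Shrink $A$ so that $Z$ is constant on it. By (3), we still have $\mu(A)\ge e^{-o(d)}$, and $k=o(d)$.

Substitute $K(x,y_i)=a_x+b_x\langle x,y_i\rangle+b_xR(x,y_i)$ into (16). The residual terms with $i\notin Z$ contribute at most $\beta_x=|b_x|\sqrt k$ in absolute value. The other terms form an inner product in dimension at most $1+d+k\le2d$. Thus $D$ has the approximate factorization required by Lemma 3.7 on $A\times A$.

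*Step 2: a large metric ball.* By Lemma 3.7, among any $3^{2d}+1$ points of $A$, two satisfy $D(x,x')\le3(\beta_x+\beta_{x'})$. A random pair from $A$ therefore does so with probability at least $3^{-4d}$. By symmetry and averaging, there are $x_0\in A$ and $A'\subseteq A$ with $\mu(A')\ge\frac123^{-4d}\mu(A)\ge e^{-5d}$ such that

$$|b_{x_0}|\le|b_x|\quad\text{and}\quad D(x,x_0)\le6|b_x|\sqrt k\qquad\text{for all }x\in A'.$$

*Step 3: this ball is too narrow.* Suppose that $y$ and $-y$ both lie in $B$. By (4), for every $x\in A$,

$$K(x,y)-K(x,-y)=2b_x\langle x,y\rangle+O\big(|b_x|\sqrt k\big).$$

By the triangle inequality, the left side changes by at most $2D(x,x_0)$ when $x$ is replaced by $x_0$. Dividing by $2|b_x|$ gives

$$F(y):=\sup_{x\in A'}|\langle x,y\rangle|\le|\langle x_0,y\rangle|+C\sqrt k.$$

This holds with probability at least $1-4\delta$, so the median of $F$ is $O(\sqrt k)$. Since $F$ is $1$-Lipschitz, Gaussian concentration gives $\mathbb EF=O(\sqrt k)=o(\sqrt d)$.

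On the other hand, $F$ is the support function of the closed convex hull of $A'\cup(-A')$. This body contains the segments from the origin to $A'$, so it fills at least a fraction $\mu(A')$ of the unit ball. Urysohn's inequality [25] states that the spherical mean of the support function is at least the $d$th root of this fraction. Hence $\mathbb EF\ge e^{-5}\,\mathbb E|y|\ge c\sqrt d$.

For small $c_0$ this is a contradiction. Therefore $\Delta>c_0^2/(L\log^2L)$. ∎

## References

[1] L. Yang, R. Jin, L. Mummert, R. Sukthankar, A. Goode, B. Zheng, S.C.H. Hoi, and M. Satyanarayanan, "A Boosting Framework for Visuality-Preserving Distance Metric Learning and Its Application to Medical Image Retrieval," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 32, no. 1, 2010.

[2] M. Charikar, "Similarity Estimation Techniques from Rounding Algorithms," *Proc. ACM Symp. Theory of Computing*, 2002.

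[3] Y. Plan and R. Vershynin, "Dimension Reduction by Random Hyperplane Tessellations," *Discrete and Computational Geometry*, vol. 51, 2014.

[4] S. Oymak and B. Recht, "Near-Optimal Bounds for Binary Embeddings of Arbitrary Sets," arXiv:1512.04433, 2015.

[5] X. Yi, C. Caramanis, and E. Price, "Binary Embedding: Fundamental Limits and Fast Algorithm," *Proc. Int'l Conf. Machine Learning*, 2015.

[6] N. Alon, "Problems and Results in Extremal Combinatorics I," *Discrete Math.*, vol. 273, 2003.

[7] B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov, and N. Srebro, "The Power of Asymmetry in Binary Hashing," *Advances in Neural Information Processing Systems*, 2013.

[8] H. Jégou, M. Douze, and C. Schmid, "Product Quantization for Nearest Neighbor Search," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 33, 2011.

[9] T. Huynh and R. Saab, "Fast Binary Embeddings and Quantized Compressed Sensing with Structured Matrices," *Comm. Pure and Applied Math.*, vol. 73, 2020.

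[10] J. Wang, T. Zhang, J. Song, N. Sebe, and H.T. Shen, "A Survey on Learning to Hash," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 40, 2018.

[11] V. Chatziafratis and P. Indyk, "Dimension-Accuracy Tradeoffs in Contrastive Embeddings for Triplets, Terminals & Top-k Nearest Neighbors," arXiv:2312.13490, 2023.

[12] D. Arvanitakis, V. Chatziafratis, and Y. Luo, "Provable Accuracy Collapse in Embedding-Based Representations under Dimensionality Mismatch," arXiv:2605.03346, 2026.

[13] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

[14] C.W. Wu, "Dither Computing: A Hybrid Deterministic-Stochastic Computing Framework," arXiv:2102.10732, 2021.

[15] E. Hazan and Z. Karnin, "Volumetric Spanners: An Efficient Exploration Basis for Learning," *J. Machine Learning Research*, vol. 17, 2016.

[16] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight Bounds for Volumetric Spanners and Applications," *Advances in Neural Information Processing Systems*, 2023.

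[17] M.A. Shokrollahi, D.A. Spielman, and V. Stemann, "A Remark on Matrix Rigidity," *Information Processing Letters*, vol. 64, 1997.

[18] N. Littlestone and M.K. Warmuth, "Relating Data Compression and Learnability," technical report, Univ. of California, Santa Cruz, 1986.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] R. Sinkhorn, "A Relationship between Arbitrary Positive Matrices and Doubly Stochastic Matrices," *Annals of Math. Statistics*, vol. 35, 1964.

[21] P.J. Huber, *Robust Statistics*. Wiley, 1981.

[22] L. Danzer and B. Grünbaum, "Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V.L. Klee," *Math. Zeitschrift*, vol. 79, 1962.

[23] P. Diaconis and D. Freedman, "A Dozen de Finetti-Style Results in Search of a Theory," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 23, 1987.

[24] R. O'Donnell, *Analysis of Boolean Functions*, chapter 11. Cambridge Univ. Press, 2014.

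[25] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.
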